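# One Product per Layer Is All You Need: A Short Proof of Query Weight Elimination in Self-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Karbevski and Mijoski proved that, in a transformer with no normalization and with skip connections only around attention, invertible Query weights can be replaced by the identity in all layers at once. We give a proof that uses no auxiliary lemma and tracks no change of basis through the network. The passage from one MLP activation to the next depends on a single product of two block matrices, and the theorem amounts to row-reducing the second factor. Tied and untied output heads are both covered. We also show by example that the invertibility assumption cannot be dropped.

## 1 Introduction

An attention layer stores four $d\times d$ matrices, so fixing one of them to the identity saves a quarter of its parameters. Graef [Gra24] showed that this can be done exactly when the network has neither normalization nor skip connections. The main result of Karbevski and Mijoski [KM25, Theorem 4.2] allows a skip connection around each attention sublayer.

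Their proof compares the original and reduced models on the residual stream. The two streams differ by a change of basis that varies with the layer, and it must be carried through the attention, the skip connection and the MLP. We ask: *can the models be compared at a place where they are equal?* The hidden activations of the MLPs are such a place. Cutting the network there splits the weights into disjoint groups, each acting only through one product $AB$. The theorem is then the identity $AB=(AQ)(Q^{-1}B)$.

### 1.1 Contributions

**Theoretical results.**

- **A short proof of multi-layer elimination (Theorem 4.1).** The argument consists of one expansion and one matrix identity, with one more line for a tied head. Table 1 compares it with the original.
- **The companion theorems (Theorem 4.2).** The same identity gives the single-layer and weight-shared results of [KM25].
- **Singular Query weights (Proposition 4.3).** Invertibility is a standing assumption in [KM25, Section 3.1], although the statement of their main theorem does not repeat it. We show that the theorem is false without it.

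| | Proof in [KM25] | Proof in Section 4.1 |
|---|---|---|
| Auxiliary lemmas | Reparametrization, Block Intertwining | None |
| Relation between the models | Streams related by a layer-dependent basis | The same recursion |
| Basis changes in one step | Two, incoming and outgoing | One |
| Verification | Attention, skip and MLP in turn, then induction on the bases | One matrix identity |
| Embedding | Separate base case | Treated as a down-projection |

*Table 1: Ingredients of the two proofs.*

**Scope and limitations.** Theorems 4.1 and 4.2 are due to Karbevski and Mijoski, and the reduced weights we obtain coincide with theirs. Our contributions are the argument and the counterexample. We make no claims about training.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and contains the whole proof of the main theorem. Sections 5 and 6 discuss extensions and conclude. The appendix proves the two complementary results, neither of which is used for the main theorem.

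## 2 Related Work

**Architectural simplification.** Merging the Query matrix into the preceding down-projection, or into the embedding for the first layer, is Graef's idea [Gra24]. His argument is short but treats only skipless networks. The proof of [KM25] handles the attention skip by an intertwining relation between original and reduced blocks, and it is the simplest earlier proof of Theorem 4.1 that we know. Karbevski [Kar26] summarizes the same telescoping argument. The abstract of a later version [KM26] describes the reduction as a precomputation folded into the preceding MLP; we have not seen its full text.

**Symmetries of the residual stream.** Elhage et al. [ENO+21] call the product of a matrix that writes to the residual stream with one that reads from it a *virtual weight*. The products in our proof are virtual weights, and we owe this viewpoint to them. Ashkboos et al. [ACN+24, Theorem 1] prove invariance under a global orthogonal change of basis in networks with RMSNorm. Theorem 4.2 rests on the analogous invariance without normalization.

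**Lossless compression.** Refactoring a product so that one factor contains an identity block is classical linear algebra. Zhao [Zha25] applies it to the Query–Key and Value–Output products of individual heads. We apply it to a product that contains all the virtual weights between two consecutive activations, including that of the skip connection.

## 3 Preliminaries

### 3.1 Notation

Vectors are rows, $\mathrm{Mat}(p,q)$ denotes the real $p\times q$ matrices, and $GL(d)$ denotes the invertible $d\times d$ matrices. The sequence length is $n$, the model width is $d$, and the MLP width is $m$. There are $h$ heads of width $d_k=d/h$.

For a matrix $A$ with $d$ columns, let $A^j$ be its $j$-th group of $d_k$ columns. Given a causal or bidirectional mask $M$, define for $A,B,C\in\mathrm{Mat}(n,d)$

$$
\mathcal S(A,B,C)=\operatorname{Concat}_{j=1}^{h}\left[\operatorname{softmax}\left(\frac{A^j(B^j)^\top}{\sqrt{d_k}}+M\right)C^j\right],
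$$

with the softmax taken along rows. Since $(XQ)^j=XQ^j$, the usual multi-head attention with weights $Q,K,V,O$ is $\mathcal S(XQ,XK,XV)\,O$.

### 3.2 The Attention-Skip-Only Model

Layer $i\in\{1,\dots,L\}$ has attention weights $Q_i,K_i,V_i,O_i\in\mathrm{Mat}(d,d)$, an up-projection $U_i\in\mathrm{Mat}(d,m)$ and a down-projection $D_i\in\mathrm{Mat}(m,d)$. Let $E$ and $E_P$ be the token and position embeddings, $W$ the output head, and $\varphi$ any entrywise activation. On a token sequence $x$ the model computes $X_0=E[x]+E_P[1{:}n]$, then

$$
X_i=\varphi\Big(\big(X_{i-1}+\mathcal S(X_{i-1}Q_i,\,X_{i-1}K_i,\,X_{i-1}V_i)\,O_i\big)U_i\Big)D_i, \tag{1}
$$

and outputs $X_LW$. The head is *tied* if $W=E^\top$.

## 4 Theoretical Analysis of Query Weight Elimination

### 4.1 Skip Connections around Attention Only

**Theorem 4.1 (Attention-Skip-Only Query Weight Elimination [KM25, Theorem 4.2]).** *Suppose that $Q_1,\dots,Q_L\in GL(d)$ in the model (1). There are weights of the same shapes, with $\widetilde Q_1=\dots=\widetilde Q_L=I_d$, that give the same output on every input. If the original head is tied, the new one can be taken tied as well.*

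**Proof.** Write $X_i=H_iD_i$. For $i\ge1$, $H_i$ is the factor $\varphi(\cdots)$ in (1). For $i=0$, $D_0$ is $E$ stacked on $E_P$, and $H_0$ is the 0–1 matrix that selects the token and position rows. Multiplying out (1) gives

$$
H_i=\varphi\Big(H_{i-1}[D_{i-1}U_i]+\mathcal S\big(H_{i-1}[D_{i-1}Q_i],\,H_{i-1}[D_{i-1}K_i],\,H_{i-1}[D_{i-1}V_i]\big)[O_iU_i]\Big),
$$

and the output is $H_L[D_LW]$. As $H_0$ depends only on the input, it suffices to preserve the bracketed products. The five in step $i$ are blocks of

$$
\begin{pmatrix}D_{i-1}\\ O_i\end{pmatrix}
\begin{pmatrix}Q_i&K_i&V_i&U_i\end{pmatrix}
=
\begin{pmatrix}D_{i-1}Q_i\\ O_iQ_i\end{pmatrix}
\begin{pmatrix}I_d&Q_i^{-1}K_i&Q_i^{-1}V_i&Q_i^{-1}U_i\end{pmatrix}. \tag{2}
$$

Replace each weight on the left by the corresponding block on the right. No weight occurs for two values of $i$, so these replacements do not conflict.

Only $D_L$ and $W$ remain. If the head is untied, keep them. If it is tied, replace them by the two factors on the right of $D_LE^\top=\big(D_L(Q_1^\top)^{-1}\big)(EQ_1)^\top$. The new head is then the transpose of the new embedding $EQ_1$. ∎

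**Remark 1 (The skip connection).** The skip contributes only the block $D_{i-1}U_i$. This block lies in the same product as the other four, which is why it needs no separate treatment.

### 4.2 Skip Connections around Both Sublayers

Now give the MLP a skip connection too, so that layer $i$ computes

$$
Y_i=X_{i-1}+\mathcal S(X_{i-1}Q_i,X_{i-1}K_i,X_{i-1}V_i)\,O_i,
\qquad
X_i=Y_i+\varphi(Y_iU_i)D_i. \tag{3}
$$

Each sublayer now reads from all earlier ones. The $L$ products in (2) merge into one, and a single row reduction is available.

**Theorem 4.2 (Single-Layer and Weight-Shared Elimination [KM25, Theorems 4.1 and 4.3]).** *Suppose that $Q_j\in GL(d)$ for some $j$ in the model (3). There are weights of the same shapes, with $\widetilde Q_j=I_d$ and a possibly untied head, that give the same outputs. If all layers share their weights, the new layers can be taken to share theirs, so that every Query weight is $I_d$.*

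We prove this in Appendix 7.1.

### 4.3 Singular Query Weights

One might hope to remove the hypothesis of Theorem 4.1 by choosing the new weights in some other way. The next result rules this out.

**Proposition 4.3 (Invertibility cannot be dropped).** *Let $L=1$, $d=h=m=2$ and $\varphi=\mathrm{ReLU}$, with either mask. There is a model (1) with ten tokens and a singular Query weight such that no model of the same shape with Query weight $I_2$ agrees with it on all inputs of length at most two.*

The example, given in Appendix 7.2, has two distinguishable tokens whose queries are both zero. With an identity Query weight, tokens with equal queries at the same position have equal embeddings.

## 5 Discussion

**Extensions.** If every $K_i$, or every $V_i$, is invertible, row-reducing (2) on that block eliminates the Key or Value weights instead. The proof also never uses the formula for $\mathcal S$ or the number of columns of $K_i$ and $V_i$. Query elimination therefore holds with rotary embeddings, QK-normalization and grouped-query attention, as [KM25] also note.

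**Limitations.** A normalization layer on the residual stream sits between the two factors of (2), so the argument does not apply to it. Proposition 4.3 concerns one small architecture. It does not determine which singular models can be reduced, or what a wider MLP could achieve.

## 6 Conclusion

An attention-skip-only transformer depends on its weights through one block product per layer and one product for the head. Query weight elimination is row reduction of the layer products, performed independently. This proves the theorem of Karbevski and Mijoski under its original hypotheses, with tied or untied heads.

## 7 Appendix

### 7.1 Proof of Theorem 4.2

Define $H_0$ and $D_0$ as in Section 4.1. Let $A$ be the vertical stack of $D_0,O_1,D_1,\dots,O_L,D_L$, and let

$$
B=(Q_1\mid K_1\mid V_1\mid U_1\mid\cdots\mid Q_L\mid K_L\mid V_L\mid U_L\mid W).
$$

By (3), each state $X_i$ or $Y_i$ is a sum of terms $ZA'$, where $A'$ is a block of $A$ and $Z$ is $H_0$ or an already computed value of $\mathcal S$ or $\varphi$. The output, and each argument of $\mathcal S$ or $\varphi$, is such a state times a block of $B$. Hence the successive values of $\mathcal S$ and $\varphi$, and the output, depend on the weights only through $AB$.

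Replace $(A,B)$ by $(AQ_j,\,Q_j^{-1}B)$. This preserves $AB$, turns $Q_j$ into $I_d$, and keeps equal blocks within each factor equal. ∎

### 7.2 Proof of Proposition 4.3

We name tokens by their embeddings. The vocabulary is the grid $\Gamma=\{0,1,2,3\}\times\{1,2\}$ together with two extra tokens, $(\tfrac12,-\tfrac12)$ and $(-\tfrac12,\tfrac32)$. Take $E_P=0$ and

$$
Q=V=\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad
K=\begin{pmatrix}\log2&\log3\\0&0\end{pmatrix},\quad
U=\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad
O=D=W=I_2.
$$

For a language-model head, pad $W$ with zero columns and apply what follows to the first two output coordinates.

Our *test inputs* are the sequences $(a)$ and $(b,a)$ with $a=(r,s)\in\Gamma$ and $b=(t,1)\in\Gamma$. Let $z$ be the vector entering the MLP at the last position. Put $u=t-r$ and $\sigma(w)=1/(1+e^{-w})$. Then

$$
z(a)=a(I_2+V),\qquad
z(b,a)=z(a)+u\,\big(\sigma(ru\log2),\ \sigma(ru\log3)\big). \tag{4}
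$$

On a test input, attention adds a nonnegative vector to $a$. Thus $z_1\ge0$ and $z_2>0$, and the output is $zU$, which has strictly positive entries. Each extra token, given alone, produces a standard basis vector: the outputs are $(1,0)$ and $(0,1)$ respectively.

Suppose that a model with $\widetilde Q=I_2$ has the same outputs. We mark its quantities with tildes.

**Step 1: Removing the ReLU.** Let the rows of $N\in\mathrm{Mat}(2,2)$ be its hidden activations on the two extra tokens. Then $N$ is entrywise nonnegative and $N\widetilde D\widetilde W=I_2$. On any input, its hidden activation therefore equals its output times $N$.

Since $N$ has no zero column, the hidden activation $zUN$ on a test input is strictly positive. It consequently equals the pre-activation $\widetilde z\,\widetilde U$. With $C=\widetilde U(UN)^{-1}$, we obtain

$$
\widetilde z\,C=z\qquad\text{on all test inputs.} \tag{5}
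$$

**Step 2: Recovering the embeddings.** Let $y_a$ and $x_a$ be the vectors by which the new model embeds $a\in\Gamma$ at positions 1 and 2. For one-token inputs, (5) reads

$$
y_a(I_2+\widetilde V\widetilde O)C=a(I_2+V).
$$

The right-hand sides span $\mathbb R^2$, so $(I_2+\widetilde V\widetilde O)C$ is invertible. Hence $y_a=aG$ for some $G\in GL(2)$. It follows that $x_a=aG+p$, where $p$ is the difference of the two position embeddings.

**Step 3: Both heads are needed.** Fix $s\in\{1,2\}$. We have $y_b-x_a=(u,1-s)G-p$. The $j$-th coordinates of $(y_b-x_a)\widetilde K$ and $(y_b-x_a)\widetilde V$ are therefore affine functions $k_j(u)$ and $v_j(u)$ whose coefficients do not depend on $r$. Let $c_j$ be the $j$-th row of $\widetilde OC$. For two-token inputs, (5) becomes

$$
z(b,a)=x_a(I_2+\widetilde V\widetilde O)C+\sum_{j=1}^2\sigma\big(x_{a,j}\,k_j(u)\big)\,v_j(u)\,c_j. \tag{6}
$$

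Take $r=1$, so that $u$ runs through $-1,0,1,2$. By (4), the two second differences of $z(b,a)$ in $u$ are $(\tfrac13,\tfrac12)$ and $(\tfrac4{15},\tfrac3{10})$. Their determinant is $-\tfrac1{30}\ne0$. So $c_1$ and $c_2$ are linearly independent, and neither term of the sum in (6) is affine in $u$. In particular, each $k_j$ is nonconstant and each $v_j$ is not identically zero.

**Step 4: Two queries vanish.** Keep $s$ and take $r=0$. By (4), $z(b,a)$ is now affine in $u\in\{0,1,2,3\}$. Fix $j$. Since $c_1$ and $c_2$ are independent, $\sigma(x_{a,j}k_j(u))\,v_j(u)$ agrees at these four points with an affine function $\ell(u)$.

Suppose that $x_{a,j}\ne0$. Then $-x_{a,j}k_j(u)=\alpha u+\beta$ with $\alpha\neq0$, and

$$
F(u)=\ell(u)e^{\alpha u+\beta}+\ell(u)-v_j(u)
$$

has four distinct zeros. By Rolle's theorem, $F''(u)=\alpha\,(\alpha\ell(u)+2\ell')\,e^{\alpha u+\beta}$ has two distinct zeros. The affine function $\alpha\ell+2\ell'$ thus vanishes identically, which forces $\ell\equiv0$. Then $v_j\equiv0$, contrary to Step 3.

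Hence $x_{(0,s)}=0$ for both $s=1$ and $s=2$. But Step 2 gives $x_{(0,2)}-x_{(0,1)}=(0,1)G\ne0$, a contradiction. ∎
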